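\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\V}{\mathbf V}
\newcommand{\I}{\mathbf I}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
{\bf\large Sharp Minimax Bounds for the Multiple Correlation Coefficient\\ without a Dependent Variable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The coefficient $\psi=\{1-\det(\V)^{2/p}\}^{1/2}$ summarizes the linear dependence among $p$ variables with correlation matrix $\V$. We determine how accurately it can be estimated from $n$ observations with unknown mean. Under an independent component model with bounded fourth moments, (a) the minimax mean squared error has exact order $1/n$ for all $2\le p<n$, and (b) the best function of the sample correlation determinant has risk of exact order $[\log\{en/(n-p)\}]^{1/2}/n$. The determinant is therefore rate-suboptimal precisely when $p/n\to1$. We attain the optimal rate by deleting a data-dependent number of randomly chosen variables. For normal data with $p\ge n$, we find the limiting minimax risk of $\{1-\det(\V)^{1/a}\}^{1/2}$ when $a\to\infty$. It equals $\{1-(1-e^{-\lambda})^{1/2}\}^2/4$, where $\lambda$ is the limit of $a^{-1}\log\{p/(p-n+1)\}$. Thus the risk for $\psi$ jumps to $1/4$ at $p=n$, while a coefficient with slowly growing $a$ remains consistently estimable slightly beyond that point.
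\end{abstract}

\section{Introduction}

A group of variables often has no natural response, and its dependence must be described symmetrically. For this purpose Yang et al.\ (2025) introduced a coefficient $\psi$ that is zero exactly for uncorrelated variables and one exactly for linearly dependent variables. They estimate it from the determinant of the sample correlation matrix and state an upper bound on the minimax risk for $p<n$. They give no lower bound for $\psi$, leave the case $p>n$ open, and suggest that related coefficients might behave better. This paper addresses these three points.

Most of the literature on the sample determinant concerns its distribution. Jiang and Yang (2013) obtained its normal approximation under independence and normality, and Parolya et al.\ (2024) allowed correlated, non-normal populations. Li et al.\ (2026) treated the null case up to $p=n$. For normal data, Zhao (2026a, b) established limit theorems and Berry--Esseen bounds that cover the boundary case. The closest decision-theoretic work is that of Cai et al.\ (2015) on the log determinant of a normal covariance matrix. Their estimator has mean squared error near $-2\log(1-p/n)$, which grows to $2\log n$ at the boundary, and their minimax lower bound is $2p/n$.

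These results do not settle the problem for $\psi$. Because of the square root, a given error in the log determinant is most damaging near the identity matrix. We show that every function of the sample determinant inherits a logarithmic loss from the boundary, but that this loss is avoidable. If the log determinant is small, then the correlation matrix is not too ill conditioned, and a small random fraction of the variables carries almost none of the dependence. Deleting that fraction moves the problem away from the boundary. The resulting estimator has risk of order $1/n$ up to $p=n-1$, assuming only bounded fourth moments, and no estimator has a smaller order of risk. For normal data, the same device gives an asymptotically exact minimax estimator when $p\ge n$.

Section 2 describes the estimator and the results. Section 3 lists what remains open. All proofs are in the supplementary material that follows it.

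\section{Minimax Estimation of the Coefficient}

Subsection 2.1 fixes the model, and Subsection 2.2 constructs the estimator. Subsections 2.3 and 2.4 treat $p<n$ and $p\ge n$, respectively.

\subsection{Review of the coefficient and the existing bound}

We observe independent copies $\mathbf x_1,\ldots,\mathbf x_n$ of
\begin{equation}\label{model}
\mathbf X=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf Y .
\end{equation}
Here $\boldsymbol\mu$ is unknown, $\boldsymbol\Sigma$ is positive semidefinite with positive diagonal, and $\boldsymbol\Sigma^{1/2}$ is its symmetric square root. The components of $\mathbf Y$ are independent, with mean 0, variance 1 and fourth moments at most a fixed $C_\nu\ge3$. They may be discrete and may have different laws. Let $\mathcal P$ be the class of all these distributions and $\mathcal N\subset\mathcal P$ the normal ones. Put $N=n-1$. The population and sample correlation matrices are $\V$ and $\hat\V$, and a sample correlation determinant is set to 0 if one of its sample variances vanishes.

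\begin{definition}
Let $L=-\log\det(\V)\in[0,\infty]$. For $a\ge1$, let
\[
g_a(x)=(1-e^{-x/a})^{1/2},\qquad \psi_a=g_a(L).
\]
The minimax risk over a class $\mathcal M$ is $R_a(\mathcal M)=\inf_{\tilde\psi}\sup_{\mathcal M}E(\tilde\psi-\psi_a)^2$.
\end{definition}

The coefficient of Yang et al.\ (2025) is $\psi=\psi_{p/2}$, and the alternative discussed in their Remark 2 is $\psi^*=\psi_1$. For $p<n$ and $p/n\to c\in[0,1]$, their Theorem 1 states that
\begin{equation}\label{old}
R_{p/2}(\mathcal P)\le C\left(p^{-1/2}n^{-1/2}+p^{-1}n^{-1/6}\right).
\end{equation}
Its proof is in a supplement that we have not seen, and we do not use it.

\subsection{The proposed estimator}

For $S\subset\{1,\ldots,p\}$ with $|S|<n$, let $L_S=-\log\det(\V_{SS})$, and estimate it by
\begin{equation}\label{LS}
\hat L(S)=\left[-\log\det(\hat\V_{SS})+\sum_{j=1}^{|S|}\left\{\log\frac{n-j}{n-1}-\frac1{n-j}\right\}\right]_+ .
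\end{equation}
Suppose that $p$ is close to $n$ and that $S$ omits a random fraction $e^{-t}$ of the variables. The noise in (\ref{LS}) then has variance of order $t$ rather than $\log n$, while the mean of $L-L_S$ is at most $2Le^{L+1-t}$. Taking $t$ proportional to $1+L$ should therefore give an error of order $(1+L)^{1/2}$ for $L$, and of constant order for $L^{1/2}$. Since $L$ is unknown, we begin with all the variables and delete more only after the data indicate that it is safe. The rule is in the spirit of Lepski (1990), but it compares each estimate with its own scale.

\begin{algo}\label{alg}
Estimation by random deletion, for $2\le p<n$.
\begin{itemize}
\item[(i)] Let $t_i=2^{-i}\log p$. Put $J=0$ if $p\le N/2$ or $t_1<1$. Otherwise let $J$ be the largest $i$ with $t_i\ge1$.
\item[(ii)] Let $\hat L_0=\hat L(\{1,\ldots,p\})$. For $1\le i\le J$, delete $\lfloor pe^{-t_i}\rfloor$ of the $p$ variables uniformly at random, independently of the data. Call the remaining set $S_i$, and let $\hat L_i=\min\{\hat L(S_i),t_i\}$.
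\item[(iii)] Let $\hat\imath$ be the smallest $i<J$ with $\hat L_i>t_i/16$, or $J$ if there is none. Return $\tilde\psi_a=g_a(\hat L_{\hat\imath})$.
\end{itemize}
\end{algo}

The numbers of deleted variables are about $p^{1/2},p^{3/4},p^{7/8},\ldots$, so $O(\log\log p)$ determinants are computed. Neither $C_\nu$ nor a kurtosis estimate is needed. Averaging $\tilde\psi_a$ over the deletions gives a non-randomized estimator with no larger risk.

\subsection{Theoretical results when $p<n$}

\begin{theorem}\label{t1}
There is a constant $C$, depending only on $C_\nu$, such that for all $2\le p<n$ and $1\le a\le p$,
\[
\frac{p}{222\,an}\le R_a(\mathcal N)\le R_a(\mathcal P)\le\sup_{\mathcal P}E(\tilde\psi_a-\psi_a)^2\le \frac{Cp}{an}.
\]
In particular, the minimax risk for $\psi$ lies between $1/(111n)$ and $2C/n$.
\end{theorem}

Theorem \ref{t1} improves the order of (\ref{old}) whenever $p/n\to0$, from $n^{-1/6}$ to $n^{-1}$ for fixed $p$, and it shows that no further improvement is possible. When $p$ is proportional to $n$, the bound (\ref{old}) already has order $1/n$, so in that range the theorem confirms it and proves it sharp. However, the next two results show that when $p/n\to1$ this order is out of reach of the determinant.

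Let $R^{\det}(\mathcal M)$ be the minimax risk for $\psi$ among measurable functions of $\det(\hat\V)$, which may depend on $n$ and $p$. Write
\[
\ell_{n,p}=\log\{en/(n-p)\}.
\]

\begin{theorem}\label{t2}
There are an absolute constant $c>0$ and a constant $C$ depending only on $C_\nu$ such that, for all $2\le p<n$,
\[
c\,\ell_{n,p}^{1/2}/n\le R^{\det}(\mathcal N)\le R^{\det}(\mathcal P)\le C\,\ell_{n,p}^{1/2}/n .
\]
The upper bound is attained by $g_{p/2}(\hat L_0)$.
\end{theorem}

The recommended estimator $\hat\psi_{bc}$ of Yang et al.\ (2025, Equation (12)) also contains a kurtosis correction, so it is not exactly a function of the determinant. The correction does not change the conclusion. We set $\hat\psi_{bc}=0$ when the quantity under its square root is negative.

\begin{proposition}\label{p1}
If $p<n$ and $p/n\to1$, then for an absolute constant $c>0$ and all large $n$,
\[
\sup_{\mathcal N}E(\hat\psi_{bc}-\psi)^2\ge c\,\ell_{n,p}^{1/2}/n .
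\]
Hence $\hat\psi_{bc}$ does not attain the bound (\ref{old}) in this regime.
\end{proposition}

\subsection{Theoretical results when $p\ge n$}

When $p\ge n$, every sample correlation matrix is singular. Nevertheless, after a random deletion one can still learn $L$ up to the level
\[
T_n=\log\{p/(p-n+1)\}.
\]
Above this level, one small population eigenvalue cannot be distinguished from a zero eigenvalue. These two facts match closely enough to give the exact constant.

\begin{theorem}\label{t3}
Let $n\to\infty$ with $p\ge n$, $a\to\infty$ and $T_n/a\to\lambda\in[0,\infty]$. Then
\[
R_a(\mathcal N)\longrightarrow\tfrac14\left\{1-(1-e^{-\lambda})^{1/2}\right\}^2 .
\]
\end{theorem}

For $\psi$ we have $\lambda=0$ and the limit is $1/4$, the maximum risk of the constant estimator $1/2$. The same limit then holds over $\mathcal P$. So the risk is of order $1/n$ at $p=n-1$, and one more variable makes the data asymptotically useless in the minimax sense.

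\begin{remark}
Take $a=(\log_2p)^{1/2}$. Like $\psi$, this coefficient treats the variables symmetrically, equals the absolute Pearson correlation for $p=2$, and takes the values 0 and 1 exactly at uncorrelated and at linearly dependent variables. By Theorems \ref{t1} and \ref{t3}, it is consistently estimable over $\mathcal N$ whenever $2\le p\le n+n^{1-\epsilon}$, for any fixed $\epsilon>0$. The price is a slower rate for $p<n$ and the loss of invariance under independent replication of a block of variables. If $p/n\to c>1$, then $T_n$ is bounded and every choice $a\to\infty$ has limiting risk $1/4$.
\end{remark}

\section{Concluding Remarks}

Under model (\ref{model}), the order of the minimax risk for $\psi$ is now known in every dimension, and so is the cost of using only the sample determinant. Some questions remain. We have not found the constant in the rate $1/n$. The upper bound in Theorem \ref{t3} is proved only for normal data when $\lambda>0$. Finally, the threshold in Algorithm \ref{alg} was chosen to simplify the proof. We have not studied its finite-sample behavior, and the logarithmic gain may be small at common sample sizes.

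\section*{Supplementary Material}

\subsection*{S1. Notation and standard inequalities}

Constants $C$ depend only on $C_\nu$. Call a vector $y$ \emph{standard} if its entries are independent with mean 0, variance 1 and fourth moments at most $C_\nu$. For such $y$, a symmetric matrix $M$ and a vector $v$,
\begin{equation}\label{mom}
\var(y^\T My)\le C\|M\|_F^2,\quad E\langle v,y\rangle^4\le C_\nu|v|^4,\quad
E\Big(\sum_{k\ne l}M_{kl}y_ky_l\Big)^4\le C\|M\|_F^4 .
\end{equation}
The first two bounds follow by expansion. The third follows from the second by decoupling (Vershynin, 2018, Theorem 6.1.1). For independent $U_k\ge0$, Maurer (2003) gives
\begin{equation}\label{maurer}
P\Big\{\sum(EU_k-U_k)\ge u\Big\}\le\exp\Big\{-u^2\Big/\Big(2\sum EU_k^2\Big)\Big\}.
\end{equation}
We also use Theorem 1.1 of Livshyts et al.\ (2021). If an $N\times N$ matrix $M$ has independent entries with $E\|M\|_F^2\le KN^2$ and $\sup_uP(|M_{jk}-u|\le1)\le b<1$, then
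\begin{equation}\label{ltv}
P\{s_{\min}(M)\le\epsilon N^{-1/2}\}\le C'\epsilon+2e^{-c'N}\qquad(\epsilon\ge0),
\end{equation}
where $C',c'>0$ depend only on $K$ and $b$. The entries need not be centered.

Le Cam's bound is used in the following form. If the target is at most $u$ under one prior and at least $u+\Delta$ under another, and the two marginal laws of the observed statistic are at total variation distance $\TV$, then every estimator has maximum risk at least
\begin{equation}\label{lecam}
\Delta^2(1-\TV)/4 .
\end{equation}

Let $\phi(s)=s-1-\log s\ge0$. Put $\mathbf D=\mathrm{diag}(\boldsymbol\Sigma)$ and $A=\mathbf D^{-1/2}\boldsymbol\Sigma^{1/2}$, so that $AA^\T=\V$.

\begin{lemma}\label{pop}
Let $L<\infty$ and $\omega=\tr(\V^{-1})-p$. Then:
\begin{itemize}
\item[(i)] $\|\V-\I\|_F^2\le2pL$, $\ \|\V^{-1}\|\le e^{L+1}$ and $\omega\le2Le^{L+1}$;
\item[(ii)] $\|A-\I\|_F^2\le\omega$;
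\item[(iii)] if $S$ omits each variable with probability at most $\pi$, then $L_S\le L$ and $E(L-L_S)\le\pi\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
The eigenvalues $\lambda_j\le p$ of $\V$ satisfy $L=\sum\phi(\lambda_j)$ and $\omega=\sum(\lambda_j-1)^2/\lambda_j$. Part (i) follows from $\phi(s)\ge(s-1)^2/\{2\max(1,s)\}$ and $\phi(s)\ge-\log s-1$.

Part (ii) is a Sylvester equation argument, as in the perturbation theory of the polar factor (Li, 1997). With $R=\boldsymbol\Sigma^{1/2}$ and $F=A^\T-\I$, direct multiplication gives
\[
F+R^{-1}F\mathbf D^{1/2}=R^{-1}\mathbf D^{1/2}(\V-\I).
\]
The Frobenius inner product of $F$ with $R^{-1}F\mathbf D^{1/2}$ is nonnegative. Hence $\|F\|_F^2$ is at most the squared norm of the right side, which is $\tr\{(\V-\I)\V^{-1}(\V-\I)\}=\omega$.

For (iii), $L-L_S=\log\det\{(\V^{-1})_{S^cS^c}\}$. This is nonnegative because $(\V^{-1})_{S^cS^c}\succeq(\V_{S^cS^c})^{-1}$. It is at most $\sum_{j\notin S}\{(\V^{-1})_{jj}-1\}$, and these nonnegative terms sum to $\omega$ over all $j$.
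\end{proof}

\subsection*{S2. Gram determinants with shifted rows}

We use the method of perpendiculars of Girko (1979); see also Nguyen and Vu (2014) and Bao et al.\ (2015). We need moment bounds rather than a limit law, and we must allow shifted rows.

Fix a $C^3$ function $f$ that equals $\log(1+x)$ for $x\ge-1/2$ and is constant for $x\le-1$. Its first three derivatives are bounded, and $|f(x)-f(x')|\le C|x-x'|^{1/2}$.

\begin{lemma}\label{step}
Let $y\in\mathbb R^n$ be standard, let $Q$ be an orthogonal projection of rank $r\ge1$, and let $|\theta|^2\le r$. Put $q=\sum_kQ_{kk}^2$ and $\zeta=|Q(y+\theta)|^2/r-1$. Then $\var(\zeta)$ and the second and fourth central moments of $f(\zeta)$ are at most $C/r$. Moreover,
\[
P(\zeta<-1/2)\le C/r^2,\qquad
|Ef(\zeta)+1/r|\le C\{r^{-3/2}+(q/r^3)^{1/2}+|\theta|^2/r\}.
\]
\end{lemma}

\begin{proof}
Write $\zeta=\alpha+\beta+\gamma$, where
\[
\alpha=\frac1r\sum_{k\ne l}Q_{kl}y_ky_l,\quad \beta=\frac1r\sum_kQ_{kk}(y_k^2-1),\quad\gamma=\frac{2\langle Q\theta,y\rangle+|Q\theta|^2}{r}.
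\]
We have $q\le r$, $E\alpha=E\beta=0$, $E\alpha^2=2(r-q)/r^2$, $E\alpha^4\le C/r^2$, $E\beta^2\le Cq/r^2$ and $\var(\gamma)\le4|\theta|^2/r^2$. Thus $\var(\zeta)\le C/r$. The moments of $f(\zeta)$ follow by comparison with an independent copy, using the Lipschitz and H\"older bounds on $f$.

If $\zeta<-1/2$, then one of $\alpha$, $\beta$ and $2\langle Q\theta,y\rangle/r$ is below $-1/6$. The first and third events have probability at most $C/r^2$ by (\ref{mom}). The second has probability at most $e^{-r/(72C_\nu)}$ by (\ref{maurer}).

Taylor's formula gives $Ef(\alpha)=-1/r+q/r^2+O(r^{-3/2})$ and
\[
Ef(\zeta)=Ef(\alpha)+E\gamma+E[\{f'(\alpha)-1\}(\beta+\gamma)]+O(E\beta^2+E\gamma^2).
\]
Now use $|f'(\alpha)-1|\le C|\alpha|$ and the Cauchy--Schwarz inequality. The claimed bound follows because $E\gamma+E\gamma^2\le C|\theta|^2/r$, $q/r^2\le(q/r^3)^{1/2}$ and $2|\theta|r^{-3/2}\le r^{-2}+|\theta|^2/r$.
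\end{proof}

Let $y_1,\ldots,y_m\in\mathbb R^n$ be independent standard vectors, where $m\le N$, and let $w_j=y_j+\theta_j$ with deterministic $\theta_j$. Put $\mathbf P=\I-\mathbf 1\mathbf 1^\T/n$ and $Q_1=\mathbf P$. Recursively define
\[
\delta_j=|Q_jw_j|,\qquad Q_{j+1}=Q_j-v_jv_j^\T,\qquad v_j=Q_jw_j/\delta_j .
\]
If $\delta_j=0$, take for $v_j$ any measurably chosen unit vector in the range of $Q_j$. Then $Q_j$ has rank $r_j=n-j$ and depends only on the earlier vectors. With $\zeta_j=\delta_j^2/r_j-1$, the Gram--Schmidt process gives
\begin{equation}\label{gram}
\det(w_i^\T\mathbf Pw_j)_{i,j\le m}=\prod_{j=1}^mr_j(1+\zeta_j).
\end{equation}

\begin{lemma}\label{gr}
Let $n\ge20$, $N/4\le m\le N$ and $t\ge\max[1,\log\{n/(n-m)\}]$. Suppose that $|\theta_1|\ge\cdots\ge|\theta_m|$ and $\sum|\theta_j|^2\le N/t$. Put $\Gamma=\sum_j\{f(\zeta_j)+1/r_j\}$.
\begin{itemize}
\item[(i)] We have $E\Gamma^2\le Ct$, $\ P(|\Gamma|>u)\le C(t^2/u^4+1/u^2)$ for $u>0$, and $P(\min_j\zeta_j<-1/2)\le C/(n-m)$.
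\item[(ii)] If all $\theta_j=0$, then $G_1=\{\min_j\delta_j\ge n^{-2}\}$ has probability at least $1-C/n$, and $Z_1=1_{G_1}\sum_j|\log(1+\zeta_j)-f(\zeta_j)|$ has $EZ_1\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|\theta_j|^2\le N/j\le r_j$, Lemma \ref{step} applies conditionally at every step. We first show that $q_j=\sum_k(Q_j)_{kk}^2$ satisfies
\begin{equation}\label{deloc}
Eq_j\le Cr_j^2/n .
\end{equation}
For $j\le\lceil n/2\rceil$ this follows from $q_j\le r_j$. For $j\ge n/2$ we have $|\theta_j|^2\le2$. Condition on the past, drop the index $j$, and fix $k$ with $Q_{kk}>0$. Let $e$ be the normalized $k$th column of $Q$ and $\xi=\langle e,w\rangle$. The next projection has $k$th diagonal entry $Q_{kk}(1-b)$, where $b\in[0,1]$, and $b=\xi^2/\delta^2$ if $\delta>0$. In all cases $b\ge b_0=\xi^2(2r-\delta^2)/r^2$. Therefore
\[
(1-b)^2\le\{1-(b_0)_+\}^2\le1-2b_0+4\xi^4/r^2 .
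\]
We have $E\xi^2\ge1$, $E\xi^4\le C$ and $E(\delta^2-r)^2\le Cr$. So $Eb_0\ge1/r-Cr^{-3/2}$, and
\[
E(1-b)^2\le\exp(-2/r+Cr^{-3/2}).
\]
Multiplying these bounds from step $\lceil n/2\rceil$ onward gives $E(Q_j)_{kk}^2\le C(r_j/n)^2$. This proves (\ref{deloc}).

(i) Split $\Gamma$ into its martingale part and the sum of its conditional means. Since $\sum1/r_j\le2t$, Lemma \ref{step} and the Burkholder--Rosenthal inequality bound the second and fourth moments of the martingale by $Ct$ and $Ct^2$. By Lemma \ref{step}, (\ref{deloc}) and Minkowski's inequality, the other part has $L^2$ norm at most
\[
C\sum_j\{r_j^{-3/2}+(nr_j)^{-1/2}+|\theta_j|^2/r_j\}\le C .
\]
Here we used Chebyshev's sum inequality, which gives $\sum|\theta_j|^2/r_j\le m^{-1}\sum|\theta_j|^2\sum1/r_j\le8$. The first two claims follow. The third is a union bound.

(ii) Extend the list to $y_1,\ldots,y_N$ with independent standard normal vectors. Let $M$ be the $N\times N$ matrix with entries $M_{jk}=y_{jk}-y_{jn}$. The map $z\mapsto(z_k-z_n)_{k\le N}$ has norm $n^{1/2}$ and annihilates $\mathbf 1$. Applying it at the first $j$ with $\delta_j<n^{-2}$ shows that $s_{\min}(M)\le n^{-3/2}$ on $G_1^c$.

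Condition on $(y_{jn})_{j\le N}$. With probability at least $1-C/n$ we have $\sum_jy_{jn}^2\le2N$, and then $M$ has independent entries with $E\|M\|_F^2\le3N^2$. The Paley--Zygmund inequality for the difference of two copies of $y_{jk}$ gives $\sup_uP(|y_{jk}-u|\le1/2)\le b$, with $b<1$ depending only on $C_\nu$. Thus (\ref{ltv}), applied to $2M$, gives $P(G_1^c)\le C/n$.

Next let $v$ be uniform on the unit sphere of the range of $Q_j$, independently of $y_j$. Then $\delta_j\ge|\langle v,y_j\rangle|$, and (\ref{deloc}) gives $E\sum_kv_k^4=3Eq_j/\{r_j(r_j+2)\}\le C/n$. Since $\sum|v_k|^3\le(\sum v_k^4)^{1/2}$, the Berry--Esseen theorem yields $P(\delta_j\le\epsilon)\le\epsilon+Cn^{-1/2}$. Combining this with Lemma \ref{step}, for $u\ge\log2$,
\[
P(\delta_j^2<r_je^{-u})\le C\min(r_j^{-2},\,r_j^{1/2}e^{-u/2}+n^{-1/2})\le Cr_j^{-11/8}(e^{-u/8}+n^{-1/8}).
\]
The last step uses $\min(x,x')\le x^{3/4}x'^{1/4}$. The $j$th term of $Z_1$ vanishes unless $\delta_j^2<r_j/2$, and it is at most $C+\log(r_j/\delta_j^2)$. On $G_1$ this logarithm is at most $5\log n$. Integrating the tail bound over $u\le5\log n$ bounds the mean of the term by $Cr_j^{-11/8}$, which is summable.
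\end{proof}

\subsection*{S3. Errors of the estimates in Algorithm \ref{alg}}

\begin{lemma}\label{err}
Assume model (\ref{model}) with $n\ge20$, $2\le p<n$ and $L<\infty$. There are an event $G$ with $P(G^c)\le C/n$ and a variable $Z\ge0$ with $EZ\le Cp/n$ such that the following hold, with nonnegative variables $X_i$.
\begin{itemize}
\item[(i)] On $G$, $|\hat L_0-L|\le Z+X_0$. Here $EX_0^2\le CpL/n$ if $p\le N/2$, and $EX_0^2\le C(\ell_{n,p}+L)$ if $p>N/2$.
\item[(ii)] If $1\le i\le J$ and $L\le t_i/4$, then $|\hat L_i-L|\le Z+X_i$ on $G$. Here $EX_i^2\le Ct_i$ and $P(X_i>t_i/64)\le C(1+L)/t_i^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y$ be the $p\times n$ matrix of unobserved components, with rows $y_j$. Put $W=Y\mathbf PY^\T/N$, $K=AWA^\T$ and $s_j=K_{jj}$. Then
\[
\det(\hat\V_{SS})=\det(K_{SS})\Big/\prod_{j\in S}s_j .
\]
Each row of $AY$ is standard by (\ref{mom}). By Lemma \ref{step}, $G_2=\{\min s_j\ge1/2\}$ has probability at least $1-C/n$, and $Z_2=2\sum_{j\le p}(s_j-1)^2$ has mean at most $Cp/n$. On $G_2$ we have $\sum_{j\le p}\phi(s_j)\le Z_2$.

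For symmetric $M$, $\tr(MW)$ is a quadratic form in the entries of $Y$ with matrix $M\otimes\mathbf P/N$. It has mean $\tr M$ and variance at most $C\|M\|_F^2/n$. By Lemma \ref{pop}(i), for every $S$,
\begin{equation}\label{diag}
E\Big\{\sum_{j\in S}(s_j-1)\Big\}^2\le C\|\V_{SS}\|_F^2/n\le C(1+L).
\end{equation}

(i) Apply (\ref{gram}) with $\theta_j=0$. Before taking the positive part in (\ref{LS}), which can only reduce the error, $\hat L_0-L$ equals
\begin{equation}\label{dec}
-\sum_j\{\log(1+\zeta_j)+1/r_j\}+\sum_j(s_j-1)-\sum_j\phi(s_j).
\end{equation}
If $p>N/2$, take $G=G_1\cap G_2$, $Z=Z_1+Z_2$ and $X_0=|\Gamma|+|\sum(s_j-1)|$. The claim follows from (\ref{diag}) and Lemma \ref{gr} with $t=\ell_{n,p}$.

If $p\le N/2$, take $G=G_2\cap\{\min\zeta_j\ge-1/2\}$, which has probability at least $1-C/n$ by Lemma \ref{step}. Rewrite (\ref{dec}) as
\[
\tr\{(A^\T A-\I)W\}-\sum_jy_j^\T\Big(\frac{Q_j}{r_j}-\frac{\mathbf P}N\Big)y_j+\sum_j\Big\{\phi(1+\zeta_j)-\phi(s_j)-\frac1{r_j}\Big\}.
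\]
Let $X_0$ be the absolute value of the first term. Then $EX_0^2\le C\|\V-\I\|_F^2/n\le CpL/n$. The second term is a martingale with variance at most $Cp^2/n^2$, because $Q_j/r_j-\mathbf P/N$ has trace zero and squared Frobenius norm $1/r_j-1/N$. On $G$, the third is bounded in absolute value by $2\sum\zeta_j^2+Z_2+\sum1/r_j$, whose mean is at most $Cp/n$. These two terms give $Z$.

(ii) Now $p\ge n/2$. Write $t=t_i$, $S=S_i$ and $m=|S|$. Since $1\le t\le(\log p)/2$, we have
\[
m>N/4,\qquad n-m\ge pe^{-t}\ge e^t,\qquad\log\{n/(n-m)\}\le2t .
\]
Let $\chi=\|\V^{-1}\|\,\|A_{SS^c}\|_F^2+L-L_S$. By Lemma \ref{pop} and $L\le t/4$,
\[
E\chi\le2e^{-t}\omega\|\V^{-1}\|\le Cte^{-t/2}.
\]
So $\chi\le t^{-3}/2$ except with probability $C/t^2$. In that case
\[
A_{SS}A_{SS}^\T=\V_{SS}-A_{SS^c}A_{SS^c}^\T\succeq\I/(2\|\V^{-1}\|),
\]
and $B=A_{SS}^{-1}A_{SS^c}$ satisfies $\|B\|_F^2\le t^{-3}$. Put $\Theta=BY_{S^c}$, where the subscript selects rows. Then $A_SY=A_{SS}(Y_S+\Theta)$ and $\V_{SS}=A_{SS}(\I+BB^\T)A_{SS}^\T$. Hence
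\[
\log\det K_{SS}=-L_S-\log\det(\I+BB^\T)+\log\det\{(Y_S+\Theta)\mathbf P(Y_S+\Theta)^\T/N\}.
\]
The first two terms on the right sum to $-L$ up to an error of at most 2.

Given $S$, we have $E\|\Theta\|_F^2=n\|B\|_F^2\le nt^{-3}$. So $\|\Theta\|_F^2\le N/(2t)$ except with probability $C/t^2$. Condition on $S$ and $Y_{S^c}$, order the rows by the lengths of their shifts, and apply Lemma \ref{gr}(i) with $2t$ in place of $t$. All the resulting $\zeta_j$ are at least $-1/2$, except with probability $Ce^{-t}$.

Outside these three exceptional events, put $X_i=2+|\Gamma|+|\sum_{j\in S}(s_j-1)|$. Then (\ref{gram}) gives $|\hat L_i-L|\le Z_2+X_i$ on $G_2$, since truncation to $[0,t]$ does not increase the error. On the exceptional events put $X_i=t$, which suffices because $\hat L_i$ and $L$ lie in $[0,t]$. Both bounds on $X_i$ follow from Lemma \ref{gr}(i) and (\ref{diag}), the tail bound being trivial for bounded $t$.
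\end{proof}

\subsection*{S4. Proof of Theorem \ref{t1}}

\emph{Upper bound.} We may assume $n\ge20$. If $L=\infty$, then $\hat L_0=\infty$ and $\tilde\psi_a=1=\psi_a$. So let $L<\infty$. The function $u\mapsto(1-e^{-u^2})^{1/2}$ is 1-Lipschitz, and therefore
\begin{equation}\label{lip}
|g_a(x)-g_a(x')|^2\le a^{-1}(\sqrt x-\sqrt{x'})^2\le|x-x'|/a .
\end{equation}
Put $\Lambda_i=1_G(\hat L_i^{1/2}-L^{1/2})^2$. Since $P(G^c)\le C/n\le Cp/(an)$, it suffices to show $E\Lambda_{\hat\imath}\le Cp/n$.

For an index covered by Lemma \ref{err}, choose a point between $L$ and $\hat L_i$ that is within $X_i$ of the former and within $Z$ of the latter. This gives
\begin{equation}\label{loss}
\Lambda_i\le2Z+2\min(X_i,X_i^2/L).
\end{equation}
If $p\le N/2$, then $\hat\imath=0$, and (\ref{loss}) completes the proof. When $L=0$ here, note that $X_0=0$.

Let $p>N/2$, so that $J\ge1$ and $\ell_{n,p}\le Ct_0$. Let $i_*$ be the largest $i\le J$ such that $i=0$ or $L\le t_i/4$. Lemma \ref{err} covers all $i\le i_*$. We bound the contributions of four cases by a constant.

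(a) \emph{$\hat\imath=i\le i_*$ and $t_i\le32L$.} There are at most five such indices. Each has $EX_i^2\le CL$, so $E\Lambda_i\le C$ by (\ref{loss}).

(b) \emph{$\hat\imath=J=i_*$.} Then $\Lambda_J\le t_J<2$.

(c) \emph{$\hat\imath=i\le i_*$, $i<J$ and $t_i>32L$.} The stopping rule forces $\hat L_i-L>t_i/32$. So on $G$ we have $\max(Z,X_i)>t_i/64$. For $i=0$ this gives
\[
\Lambda_0\le Z+X_0\le2Z+128X_0^2/t_0 ,
\]
and the right side has bounded mean. For $i\ge1$ we have $\Lambda_i\le t_i$. These indices contribute at most
\[
\sum_it_iP(Z>t_i/64)+\sum_it_iP(X_i>t_i/64)\le128EZ+C\sum_i(1+L)/t_i\le C,
\]
because the $t_i$ are geometric and at least $\max(1,32L)$.

(d) \emph{$\hat\imath>i_*$.} Then $\hat L_{\hat\imath}\le t_{i_*+1}<4L$, so $\Lambda_{\hat\imath}\le L1_G$. The algorithm did not stop at $i_*$, so $\hat L_{i_*}\le t_{i_*}/16<L/2$ and $\Lambda_{i_*}\ge L1_G/12$. Hence $\Lambda_{\hat\imath}\le12\Lambda_{i_*}$. Since $t_{i_*}<8L$, the mean of $\Lambda_{i_*}$ was bounded in (a).

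\medskip
\emph{Lower bound.} We use a random-sign prior like that of Cai and Ma (2013). Compare $N(0,\I)$ with $N(0,\I+\rho vv^\T)$, where $v$ is uniform on $\{-1,1\}^p$ and $\rho^2=1/(4np)$. Note that $p\rho\le1/2$. With $v'$ an independent copy of $v$, the chi-square divergence of the mixture satisfies
\[
1+\chi^2=E(1-\rho^2\langle v,v'\rangle^2)^{-n/2}\le E\exp\{\langle v,v'\rangle^2/(4p)\}\le\sqrt2 .
\]
So $\TV\le1/3$. For every $v$,
\[
L=p\log(1+\rho)-\log(1+p\rho)=\int_0^\rho\frac{p(p-1)x}{(1+x)(1+px)}\,dx\ge\frac{p-1}{18n}\ge\frac p{36n}.
\]
Thus $\psi_a^2\ge p/(37an)$, and (\ref{lecam}) gives the bound. \qed

\subsection*{S5. Proofs of Theorem \ref{t2} and Proposition \ref{p1}}

\emph{Upper bound in Theorem \ref{t2}.} For $p\le N/2$ this is Theorem \ref{t1}. For $p>N/2$, use (\ref{loss}) with $i=0$. If $L\le\ell_{n,p}$, then $EX_0\le C\ell_{n,p}^{1/2}$. Otherwise $EX_0^2/L\le C$.

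\medskip
\emph{Lower bound in Theorem \ref{t2}.} Put $t=\log\{n/(n-p)\}$. If $t<4$, the bound follows from Theorem \ref{t1}. So let $t\ge4$, which forces $n\ge55$.

Let $P_0$ be the law of a sample from $N(0,\I)$. Let $P_1$ differ from it only in that the first two variables have correlation $\rho$, where $-\log(1-\rho^2)=L_1=t^{1/2}/4$. The corresponding coefficient, denoted $\psi^{(1)}$, has square at least $L_1/p$. Under both laws, the Gram--Schmidt process gives
\[
\log\det\hat\V=\log(1-\hat r_{12}^2)+\Xi,\qquad\Xi=\sum_{j=3}^p\log B_j .
\]
Here the $B_j\sim\mathrm{Beta}\{(n-j)/2,(j-1)/2\}$ are independent of one another and of $\hat r_{12}$.

Each $\log B_j$ has a log-concave density, and hence so does $\Xi$. The trigamma function $\Psi$ satisfies $-\Psi'(x)\ge x^{-2}$. Therefore
\[
\var(\Xi)=\sum_{j=3}^p\Big\{\Psi\Big(\frac{n-j}2\Big)-\Psi\Big(\frac N2\Big)\Big\}\ge2\log\frac{n-2}{n-p}-2\ge t .
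\]
A log-concave density is bounded by the reciprocal of its standard deviation (Bobkov and Chistyakov, 2015). By unimodality, $\TV(\Xi,\Xi+h)\le|h|t^{-1/2}$ for every $h$.

Let $z_1,z_2$ be independent standard normal vectors in $\mathbb R^N$. Couple the first two centered variables as $(z_1,z_2)$ under $P_0$ and $(z_1,z_2')$ under $P_1$, where $z_2'=\rho z_1+(1-\rho^2)^{1/2}z_2$. The two values of $\log(1-\hat r_{12}^2)$ differ by $-L_1+\log(|z_2|^2/|z_2'|^2)$. The mean absolute value of this difference is at most $L_1+2\Psi(N/2)^{1/2}\le L_1+0.4$. So the two laws of $\det\hat\V$ are at total variation distance at most $0.45$. Now (\ref{lecam}) gives risk at least $0.55L_1/(4p)$. \qed

\medskip
\emph{Proof of Proposition \ref{p1}.} Here $t\to\infty$. In the notation of Yang et al.\ (2025), the event $\mathcal E=\{\hat\psi_{bc}>\psi^{(1)}/2\}$ has the form $\{\log\det\hat\V+\xi<c_n\}$, where $c_n$ is deterministic and
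\[
\xi=-\frac p{2n}(\hat\kappa-3)(\hat\tau/p-1).
\]
The rows of $\hat\V^{1/2}$ are unit vectors, so their definition of $\hat\tau$ gives $|\hat\tau|\le p$. Their $\hat\varsigma$ is nonnegative for $p<n$, so $1\le\hat\kappa\le3+\hat\nu/\hat\omega$. Under both $P_0$ and $P_1$,
\[
E\hat\nu=2\|\V\|_F^2\le2p+4,\qquad\hat\omega/p\ge\Big(\frac1{np}\sum_{i,j}x_{ij}^2\Big)^2\to1\quad\text{in probability}.
\]
Thus $\xi$ is bounded in probability. The density of $\log\det\hat\V$ is at most $t^{-1/2}\to0$, so removing $\xi$ changes the probability of $\mathcal E$ by $o(1)$ under both laws. Hence $P_0(\mathcal E)+P_1(\mathcal E^c)\ge0.55-o(1)$. For large $n$, the maximum risk is therefore at least $(\psi^{(1)})^2/16\ge L_1/(16p)$. \qed

\subsection*{S6. Proof of Theorem \ref{t3}}

Put $d=p-N\ge1$, so that $e^{T_n}=p/d$.

\medskip
\emph{Lower bound.} Fix $\vartheta\in(0,1/3)$. Take
\[
\boldsymbol\Sigma=\I-(1-\epsilon)uu^\T,
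\]
with $u$ uniform on the unit sphere. The first prior has $\epsilon=0$, and so $\psi_a=1$. The second has $\epsilon\in(0,1]$, independent of $u$ and specified below. Under it $L\le\log(1/\epsilon)$, because the variances are at most one.

Given $\boldsymbol\Sigma$, draw $\boldsymbol\mu$ from $N(0,\I-\boldsymbol\Sigma/n)$. The sample mean is then $N(0,\I)$, independently of $\boldsymbol\Sigma$ and of the Helmert contrasts. These contrasts form a $p\times N$ matrix $X$ with independent $N(0,\boldsymbol\Sigma)$ columns. Both marginal laws of $X$ are invariant under left rotations, so their distance equals that between the laws of $W=X^\T X$. This matrix is distributed as $W_0+\epsilon zz^\T$. Here $W_0$ is an $N\times N$ standard Wishart matrix with $p-1\ge N$ degrees of freedom, and $z$ is an independent standard normal vector.

Suppose first that $d\le5$, and take $\epsilon=\vartheta^2/p$. Condition on $z$ and rotate it to the first axis. The perturbation adds $h=\epsilon|z|^2$ to a Schur complement of $W_0$, which is $\chi^2_d$ and independent of the other entries. Since
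\[
\TV(\chi^2_d,\chi^2_d+h)\le\TV(\chi^2_1,\chi^2_1+h)=P(\chi_1^2\le h)\le h^{1/2},
\]
we obtain $\TV\le\vartheta$. Also $L\le T_n+\log(5/\vartheta^2)$.

Suppose next that $d\ge6$. We add a ridge term to a prior of Kiefer and Schwartz (1965). Put $s=\vartheta d^2/p$ and $\boldsymbol\Sigma^{-1}=\I+\eta\eta^\T$, where $\eta\in\mathbb R^p$ has density proportional to
\[
(1+|\eta|^2)^{-N/2}e^{-s|\eta|^2/2}.
\]
Thus $\epsilon=1/(1+|\eta|^2)$. A Gaussian integral over $\eta$ shows that $X$ has marginal density proportional to $e^{-\tr W/2}\det(W+s\I)^{-1/2}$. So the density of $W$ relative to the law of $W_0$ is
\[
F(W)\propto\det(W)^{1/2}\det(W+s\I)^{-1/2}.
\]

For a density $e^{-\Phi}$ with positive definite Hessian $\Phi''$ on a convex domain, Brascamp and Lieb (1976) proved that $\var(H)\le E\langle(\Phi'')^{-1}\nabla H,\nabla H\rangle$. For $W_0$ we have $\Phi=\{\tr W-(d-2)\log\det W\}/2$ up to a constant. The right side is then $2(d-2)^{-1}E\tr\{(W_0\nabla H)^2\}$. Take $H=F^{1/2}$, for which $W\nabla H=(sH/4)(W+s\I)^{-1}$. This gives
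\begin{align*}
\TV^2\le\var\{F^{1/2}(W_0)\}&\le\frac{s^2}{8(d-2)}E\tr\{(W_0+\epsilon zz^\T+s\I)^{-2}\}\\
&\le\frac{s^2E\tr(W_0^{-2})}{8(d-2)}=\frac{s^2N(p-2)}{8(d-1)(d-2)^2(d-4)}\le4\vartheta^2 .
\end{align*}
The equality is the inverse Wishart moment formula (von Rosen, 1988).

The density of $x=|\eta|^2$ is proportional to $x^{d/2-1}e^{-sx/2}\{x/(1+x)\}^{N/2}$. Integration by parts gives $sEx=d+NE(1+x)^{-1}$. This density is a gamma density multiplied by an increasing function, so $Ex^{-1}\le s/(d-2)$. Hence
\[
E(1+x)\le1+d/s+N/(d-2)\le4e^{T_n}/\vartheta .
\]
Therefore $L\le T_n+\log(5/\vartheta^2)$ with prior probability at least $1-\vartheta$. Conditioning the prior on this event leaves $\TV\le3\vartheta$.

In both cases, (\ref{lecam}) gives
\[
R_a(\mathcal N)\ge\tfrac14(1-3\vartheta)\big[1-g_a\{T_n+\log(5/\vartheta^2)\}\big]^2 .
\]
Let $n\to\infty$ and then $\vartheta\to0$.

\medskip
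\emph{Upper bound.} If $\lambda=0$, use the constant estimator $1/2$. Otherwise $T_n\to\infty$, and so $p/n\to1$. Put
\[
\tau=\min(T_n,a^{3/2}),\qquad h=\tau^{3/5}.
\]
Then $\tau\to\infty$, $\tau/a\to\lambda$ and $h/a\to0$. Delete $k=\lceil2pe^{-\tau}\rceil\ge2d$ variables uniformly at random, and call the remaining set $S$. For large $n$, its size $m$ satisfies $N/2<m\le N$. Also $n-m\ge k/2$, so $\ell_{n,m}\le1+\tau$, and $k/p\le3e^{-\tau}$.

We claim that two statements hold with probability tending to one, uniformly over $\mathcal N$. The first is
\begin{equation}\label{u1}
|\hat L(S)-L_S|\le(\tau+L_S)^{3/5}/10,\quad\text{or}\quad\hat L(S)=L_S=\infty .
\end{equation}
It follows from Lemma \ref{err}(i), because a subvector of a normal vector again satisfies (\ref{model}). The second is
\begin{equation}\label{u2}
\min(L,\tau-2\log\tau)-1\le L_S\le L .
\end{equation}
If $L\le\tau-2\log\tau$, Lemma \ref{pop} gives $E(L-L_S)\le6e/\tau$, which proves (\ref{u2}). If $L$ is larger, replace $\V$ by $\I+b(\V-\I)$, with $b\in(0,1)$ chosen so that the new value of $L$ is $\tau-2\log\tau$. This does not increase any $L_S$, because $\phi(1+bx)$ is nondecreasing in $b$. The previous case then applies.

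Estimate $\psi_a$ by $g_a\{\hat L(S)\}$ if $\hat L(S)\le\tau-h$, and by $\{1+g_a(\tau)\}/2$ otherwise. Suppose that (\ref{u1}) and (\ref{u2}) hold and that $n$ is large.

In the first case, (\ref{u1}) gives $L_S\le\tau-h/2$, and then (\ref{u2}) gives $L\le L_S+1$. So $|\hat L(S)-L|\le h$, and by (\ref{lip}) the error is at most $(h/a)^{1/2}\to0$.

In the second case, $L\ge L_S\ge\tau-2h$. So $\psi_a$ lies between $g_a(\tau)-(2h/a)^{1/2}$ and 1, and the error is at most $\{1-g_a(\tau)\}/2+o(1)$.

The loss is bounded and $g_a(\tau)\to(1-e^{-\lambda})^{1/2}$, which completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bao, Z., Pan, G. and Zhou, W. (2015). The logarithmic law of random determinant. \emph{Bernoulli}, 21, 1600--1628.
\item Bobkov, S. G. and Chistyakov, G. P. (2015). On concentration functions of random variables. \emph{J. Theoret. Probab.}, 28, 976--988.
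\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 366--389.
\item Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.}, 137, 161--172.
\item Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli}, 19, 2359--2388.
\item Girko, V. L. (1979). The central limit theorem for random determinants. \emph{Theory Probab. Appl.}, 24, 729--740.
\item Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. \emph{Ann. Statist.}, 41, 2029--2074.
\item Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.}, 36, 747--770.
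\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 454--466.
\item Li, R.-C. (1997). Relative perturbation bounds for the unitary polar factor. \emph{BIT}, 37, 67--75.
\item Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.
\item Livshyts, G. V., Tikhomirov, K. and Vershynin, R. (2021). The smallest singular value of inhomogeneous square random matrices. \emph{Ann. Probab.}, 49, 1286--1309.
\item Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 4, Article 15.
\item Nguyen, H. H. and Vu, V. (2014). Random matrices: law of the determinant. \emph{Ann. Probab.}, 42, 146--167.
\item Parolya, N., Heiny, J. and Kurowicka, D. (2024). Logarithmic law of large random correlation matrices. \emph{Bernoulli}, 30, 346--370.
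\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item von Rosen, D. (1988). Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.}, 15, 97--109.
\item Yang, K., Zhou, Y., Xu, W. and Beyer, K. (2025). A new multiple correlation coefficient without specifying the dependent variable. arXiv:2504.15372.
\item Zhao, H. (2026a). On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.
\item Zhao, H. (2026b). Sharp Berry--Esseen bounds for the log determinant of a Gaussian sample correlation matrix. arXiv:2608.12242.
\end{list}

\end{document}
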